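\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{\bf The existence threshold for Nash equilibria in partially observed convex games of linear forward-backward stochastic differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a two-player non-zero sum game of linear forward-backward stochastic differential equations with random coefficients, in which each player uses only his own noisy observation. The controls enter neither the observations nor the diffusion coefficient. The action sets are compact and convex, each cost is strongly convex in the player's own control, and the players interact through the forward and backward states. Let $\ell$ be the ratio of interaction to convexity under full information, so that the usual contraction argument requires $\ell<1$. Let $\rho<1$ be the maximal correlation of the two observation noises. We prove that an exact Nash equilibrium in pure strategies exists whenever $\rho\ell\le1$, whatever signals are being observed. With independent noises there is therefore no restriction on the horizon or on the strength of interaction. The bound is exact: for every $\rho\in(0,1)$ and every $\ell>1/\rho$, we construct a linear-quadratic game in this class with no equilibrium, pure or mixed. The same threshold appears in a capital injection game between two managers who watch correlated stocks.
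\end{abstract}

\section{Introduction}
\subsection{Historical contribution}

Maximum principles for partially observed forward-backward stochastic differential equations (FBSDEs) were developed by Wang, Wu and Xiong \cite{WWX}, among others. Xiong, Zhang and Zhuang \cite{XZZ} extended them to games in which each player has a separate observation equation. They gave a necessary condition for an open-loop Nash equilibrium and, for uncontrolled observations and convex data, a verification theorem. These results reduce the game to a coupled Hamiltonian system containing conditional expectations with respect to two non-nested filtrations. They leave open whether that system has a solution. In the financial example of \cite{XZZ} it can be solved because neither manager's best reply depends on the other's control. The noises seen by the two managers are assumed independent there, and this is presented as a computational convenience.

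The usual routes to existence are smallness, monotonicity and explicit computation. Hamad\`ene \cite{Ham} treated linear-quadratic games with full information through coupled FBSDEs. Wang, Xiao and Xiong \cite{WXX} solved backward linear-quadratic games for several asymmetric information structures. Wu and Jaimungal \cite{WJ} solved a system with differing filtrations on a short horizon. Contraction, monotonicity and convex potentials work for general information structures; see Radner \cite{Rad}, Ba\c sar \cite{Bas}, Ui \cite{Ui}, and Einy and Haimanko \cite{EH}. For teams, Pradhan and Y\"uksel \cite{PY} obtained optimal decentralized policies by compactness.

Another route restricts the information instead of the payoffs. Milgrom and Weber \cite{MW} and Balder \cite{Bal} proved existence in Bayesian games when the joint law of the signals is absolutely continuous with respect to the product of its marginals. Jacobovic, Levy and Solan \cite{JLS} treated nested information. Simon \cite{Sim}, Hellman \cite{Hel}, and Simon and Tomkowicz \cite{ST} showed, with information structures built from shifts, that some hypothesis is needed. Correlated Brownian observations are not nested. Their joint law is also singular with respect to the product of the marginals, however small the correlation, because the quadratic covariation reveals it.

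This article determines how much correlation a convex game can tolerate. We work with linear dynamics, uncontrolled observations, a diffusion coefficient free of controls, compact convex action sets, and interaction through the states. We attach to each game a coupling index $\ell$, which does not depend on the observations. Contraction and monotonicity arguments guarantee existence for $\ell\le1$. We show that the exact range in which existence is guaranteed is
\[
\rho\,\ell\le1,
\]
where $\rho<1$ is the maximal correlation of the observation \emph{noises}. The dependence between the observed signals plays no role. The case $\rho=0$ is a forward-backward counterpart of the Milgrom--Weber theorem. For $0<\rho<1$, both the sufficiency of the bound and its optimality appear to be new.

The existence proof combines the Gaussian correlation bound of Gebelein \cite{Geb} with a conditional compactness modelled on the compact extensions of ergodic theory \cite{Fur}. It upgrades weak convergence to strong convergence, as for Browder's operators of class $(S)_+$ \cite{Bro}. The non-existence proof rests on an identity for the Malliavin derivative of an equilibrium, which plays the part of Pohozaev's identity \cite{Poh} for elliptic equations.

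The rest of Section 1 formulates the game. Section 2 proves existence (Theorem \ref{exist}) and optimality (Theorem \ref{nonexist}). Section 3 applies both to capital injection games.

\subsection{Basic notions}

Fix $T>0$. Let $B$ be a standard $d$-dimensional Brownian motion on $(\Omega,\F,\PP)$, with augmented filtration $\mathbb F=(\F_t)$ and $\F=\F_T$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$ or $L^2(\Omega\times[0,T])$, according to the argument. A process is also regarded as a random element of $L^2(0,T)$. The index $i\in\{1,2\}$ denotes a player and $j$ his opponent. In a functional belonging to player $i$, his own control is written first.

\subsection{Problem formulation}

Let $W_i=\Sigma_iB$, where $\Sigma_i$ is a constant $d_i\times d$ matrix with $\Sigma_i\Sigma_i^\top=I$. We assume throughout that
\begin{equation}
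\rho:=\|\Sigma_1\Sigma_2^\top\|_{\rm op}<1.
\end{equation}
For scalar noises, $\rho$ is the absolute value of their correlation. Player $i$ observes
\begin{equation}\label{obs}
dY_i(t)=h_i(t)\,dt+dW_i(t),\qquad Y_i(0)=0.
\end{equation}
Here $h_i$ is any $\mathbb F$-progressive process, not depending on the controls, with $\int_0^T|h_i|^2dt<\infty$ a.s. For example, $h_1$ and $h_2$ may be nonlinear functions of the same hidden signal. Let $\mathbb F^i=(\F^i_t)$ be the completed filtration of $Y_i$.

The action set $U_i\subset\R^{m_i}$ is compact, convex and has more than one point. The admissible set $\U_i$ consists of the $\mathbb F^i$-progressive $U_i$-valued processes. The state, which may be vector valued, solves
\begin{equation}\label{state}
\left\{\begin{aligned}
dx&=b(t,x,v_1,v_2)\,dt+\sigma(t,x)\,dB, & x(0)&=x_0,\\
-dy&=f(t,x,y,z,v_1,v_2)\,dt-z\,dB, & y(T)&=g(x(T)).
\end{aligned}\right.
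\end{equation}
Player $i$ minimizes
\begin{equation}\label{cost}
J_i(v_i,v_j)=\E\Big[\int_0^Tl_i(t,x(t),y(t),v_i(t))\,dt+\Phi_i(x(T))\Big]+\gamma_i(y(0)).
\end{equation}
The functions $b,\sigma,f,l_i$ may be random and are $\mathbb F$-progressive. The functions $g,\Phi_i$ are $\F_T$-measurable, and $\gamma_i$ is deterministic.

\medskip\noindent\textbf{Hypothesis (H1).} The functions $b,\sigma,f,g$ are affine in $(x,y,z,v_1,v_2)$. Their linear coefficients are bounded and their constant terms are square integrable.

\medskip\noindent\textbf{Hypothesis (H2).} The functions $l_i,\Phi_i,\gamma_i$ are differentiable in $(x,y,v_i)$, with gradients that are Lipschitz uniformly in $(t,\omega)$. At the origin their values are integrable and their gradients are square integrable.

\medskip
Then $J_i$ is differentiable on the Hilbert space of all square integrable $\mathbb F$-progressive controls, and Lipschitz on bounded sets. Let $G_i(v_i,v_j)$ be its gradient in $v_i$ in that space.

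\medskip\noindent\textbf{Hypothesis (H3).} There are $\nu_i>0$ and $L_i\ge0$ such that, for all $\mathbb F$-progressive controls with values in the action sets,
\begin{align}
\langle G_i(v_i,v_j)-G_i(v_i',v_j),\,v_i-v_i'\rangle&\ge\nu_i\|v_i-v_i'\|^2,\label{convex}\\
\|G_i(v_i,v_j)-G_i(v_i,v_j')\|&\le L_i\|v_j-v_j'\|.\label{cross}
\end{align}

Inequality \eqref{cross} always holds for some $L_i$. Inequality \eqref{convex} holds, for instance, when $l_i-\frac{\nu_i}2|v_i|^2$, $\Phi_i$ and $\gamma_i$ are convex. With the best constants in (H3), define the \emph{coupling index}
\begin{equation}
\ell=\sqrt{\frac{L_1L_2}{\nu_1\nu_2}}.
\end{equation}

\noindent\textbf{Problem (NEP).} Find an open-loop Nash equilibrium, that is, a pair $(u_1,u_2)\in\U_1\times\U_2$ with
\[
J_i(u_i,u_j)\le J_i(v_i,u_j)\qquad\text{for all }v_i\in\U_i,\ i=1,2.
\]
If these inequalities hold up to an error $\eps$, the pair is an $\eps$-equilibrium.

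\section{The existence threshold}

Hypotheses (H1)--(H3) are in force in Sections 2.1--2.4.

\subsection{Variational inequality}

Put $H_i=q_i\cdot b+k_i\cdot\sigma-p_i\cdot f+l_i$, and introduce the adjoint equations
\begin{equation}\label{adjoint}
\left\{\begin{aligned}
dp_i&=-H_{iy}\,dt-H_{iz}\,dB, & p_i(0)&=-\gamma_{iy}(y(0)),\\
-dq_i&=H_{ix}\,dt-k_i\,dB, & q_i(T)&=\Phi_{ix}(x(T))-g_x^\top p_i(T).
\end{aligned}\right.
\end{equation}
Let $(x^1,y^1)$ be the variation of the state caused by a variation of $v_i$. As in \cite{XZZ}, It\^o's formula for $q_i\cdot x^1+p_i\cdot y^1$ gives
\begin{equation}\label{gradient}
G_i=H_{iv_i}=b_{v_i}^\top q_i-f_{v_i}^\top p_i+l_{iv_i}.
\end{equation}
By convexity, $(u_1,u_2)$ is an equilibrium if and only if
\begin{equation}\label{VI}
\E[H_{iv_i}(t)\mid\F^i_t]\cdot(v-u_i(t))\ge0\qquad\text{for all }v\in U_i,\quad dt\otimes d\PP\text{-a.e.},\quad i=1,2.
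\end{equation}
Thus the results below also concern the global solvability of the conditional Hamiltonian system \eqref{state}, \eqref{adjoint}, \eqref{VI}.

\subsection{Variational equation and conditional compactness}

The following standard fact is all that we use about the signals $h_i$.

\begin{lem}\label{ac}
Let $t<T$ and $Y=(Y_1,Y_2)$. The joint law of $\F_t$ and $(Y(s)-Y(t))_{s\ge t}$ is absolutely continuous with respect to the product of $\PP|_{\F_t}$ and the law of the corresponding increments of $(W_1,W_2)$.
\end{lem}

\begin{proof}
Since $\rho<1$, the matrix $\Sigma$ obtained by stacking $\Sigma_1$ and $\Sigma_2$ has full row rank. Hence $dY=\Sigma(\tilde h\,ds+dB)$ for a progressive, a.s.\ square integrable $\tilde h$. Switch off $\tilde h$ when $\int_t^s|\tilde h|^2$ reaches $n$. Girsanov's theorem on $[t,T]$ proves the assertion for the modified process. That process agrees with $Y$ on events whose probabilities increase to one.
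\end{proof}

Let $E$ be a separable Hilbert space. Call a family $\mathcal S$ of $E$-valued random variables \emph{$j$-precompact} if the following holds. For every $\eta>0$ there are $E$-valued random variables $\zeta_1,\dots,\zeta_N$ such that each $\varphi\in\mathcal S$ satisfies
\begin{equation}\label{patch}
\PP\Big(\Big|\varphi-\sum_{a=1}^N\zeta_a1_{A_a}\Big|_E>\eta\Big)\le\eta
\end{equation}
for some partition $A_1,\dots,A_N\in\F^j_T$ of $\Omega$. The partition may depend on $\varphi$, but the $\zeta_a$ may not.

\begin{lem}\label{rules}
\begin{enumerate}
\item[(i)] A uniformly bounded family of $\F^j_T$-measurable vectors in $\R^n$ is $j$-precompact. The property is preserved by finite products and by uniform approximation in probability. It is also preserved by a fixed random map that is Lipschitz with an a.s.\ finite constant.
\item[(ii)] If $\Gamma(\omega):L^2(0,T;\R^{m_j})\to E$ is a random compact linear operator, then $\{\Gamma v_j:v_j\in\U_j\}$ is $j$-precompact.
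\item[(iii)] If $\mathcal S$ is $j$-precompact and bounded in $L^4(\Omega;E)$, then the approximation \eqref{patch} can be made in $L^2(\Omega;E)$, with bounded $\zeta_a$.
\item[(iv)] If $\mathcal S$ is as in (iii) and $E=L^2(0,T;\R^n)$, then the processes $t\mapsto\E[\varphi(t)\mid\F_t]$, $\varphi\in\mathcal S$, form a $j$-precompact family.
\end{enumerate}
\end{lem}

\begin{proof}
For the first assertion in (i), take the $\zeta_a$ to be the points of a finite net. The other assertions follow directly from the definition.

For (ii), let $\pi_n$ be the projection onto the first $n$ vectors of an orthonormal basis. The family $\{\Gamma\pi_nv_j\}$ is $j$-precompact by (i), and $\|\Gamma(I-\pi_n)\|_{\rm op}\to0$ a.s.

For (iii), let $\pi$ be the projection onto the ball of radius $M$ in $E$. The $L^4$ bound makes $\|\varphi-\pi\varphi\|$ uniformly small for large $M$. Moreover, \eqref{patch} gives $\|\pi\varphi-\sum_a(\pi\zeta_a)1_{A_a}\|^2\le\eta^2+4M^2\eta$.

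For (iv), use (iii) and approximate each $\zeta_a$ in $L^2$ by a finite sum of terms $e(t)\kappa$, with $e$ bounded and deterministic and $\kappa$ a bounded real random variable. Conditional expectation contracts $L^2$. It therefore suffices to treat, for fixed $\kappa$, the martingales
\[
M^A(t)=\E[\kappa1_A\mid\F_t],\qquad A\in\F^j_T.
\]
Freezing $M^A$ at the left endpoints of a grid of mesh $\eta$ changes it by at most $\sqrt\eta\,\|\kappa\|$ in $L^2(\Omega\times[0,T])$. So we may also fix $t<T$.

Write $1_A=\phi_A(Y^-,Y^+)$, where $Y^-$ is the path of $Y_j$ up to $t$, $Y^+$ consists of its later increments, and $\phi_A$ is Borel with values in $\{0,1\}$. Let $\mathsf w$ be Wiener measure. By Lemma \ref{ac}, there is $\tilde\kappa\in L^1(\PP|_{\F_t}\otimes\mathsf w)$, independent of $A$, such that
\[
M^A(t)(\omega)=\int\tilde\kappa(\omega,w)\,\phi_A(Y^-(\omega),w)\,\mathsf w(dw).
\]
Approximate $\tilde\kappa$ in $L^1$ by a finite sum $\sum_a\kappa_a(\omega)\psi_a(w)$ with bounded factors. Uniformly in $A$, this approximates $M^A(t)$ in $L^1$ by
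\[
\sum_a\kappa_a\int\psi_a(w)\,\phi_A(Y^-,w)\,\mathsf w(dw).
\]
These integrals are uniformly bounded and $\F^j_T$-measurable, so (i) applies.
\end{proof}

\begin{lem}\label{gradcompact}
Fix $(u_1,u_2)\in\U_1\times\U_2$. The family $\{G_i(u_i,v_j)-G_i(u_i,u_j):v_j\in\U_j\}$ is $j$-precompact and bounded in $L^4(\Omega;L^2(0,T;\R^{m_i}))$.
\end{lem}

\begin{proof}
Let $\Delta$ denote the change in a quantity when $u_j$ is replaced by $v_j$. Variation of constants (see \cite{YZ}) gives
\begin{align*}
\Delta x(t)&=\Psi(t)\int_0^t\Psi(s)^{-1}b_{v_j}(s)\Delta v_j(s)\,ds,\\
\Delta y(t)&=\E\Big[\Theta(t)^{-1}\Big(\Theta(T)g_x\Delta x(T)+\int_t^T\Theta\,(f_x\Delta x+f_{v_j}\Delta v_j)\,ds\Big)\,\Big|\,\F_t\Big].
\end{align*}
Here $\Psi$ and $\Theta$ are fundamental matrices of linear SDEs with bounded coefficients. They do not depend on the controls. Their suprema, and those of their inverses, have moments of every order. Since $\Delta v_j$ is bounded, every difference appearing in this proof is bounded in each $L^r(\Omega)$, $r<\infty$, uniformly in $v_j$.

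For almost every $\omega$, the map $\Delta v_j\mapsto(\Delta x,\Delta x(T))$ is an integral operator with bounded kernel, and hence is compact. Its images are $j$-precompact by Lemma \ref{rules}(i),(ii). The same two rules apply to the process inside the conditional expectation. By (iv), the processes $\Delta y$ are $j$-precompact. The vectors $\Delta y(0)$ are deterministic and bounded.

The control $u_i$ is fixed. Hence (H2) and (i) show that $\Delta l_{ix}$, $\Delta l_{iy}$, $\Delta l_{iv_i}$, $\Delta\Phi_{ix}$ and $\Delta\gamma_{iy}$ are $j$-precompact. By \eqref{adjoint}, $\Delta p_i$ solves a linear SDE whose only inhomogeneous data are the drift $-\Delta l_{iy}$ and the initial value $-\Delta\gamma_{iy}$. Thus $(\Delta p_i,\Delta p_i(T))$ is a pathwise bounded linear image of these data, and (i) applies. Finally, $\Delta q_i$ solves a linear BSDE with $j$-precompact data and is treated like $\Delta y$. Formula \eqref{gradient} completes the proof.
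\end{proof}

\subsection{Correlation inequality}

We use the following Gaussian fact \cite[Chapter 4]{Jan}. Suppose the orthogonal projection from one Gaussian space to another, jointly Gaussian with it, has norm at most $\rho$. Then conditional expectation maps the $n$-th Wiener chaos of the first space into the $n$-th chaos of the second, with norm at most $\rho^n$.

\begin{lem}\label{correlation}
Let $E=L^2(0,T;\R^m)$, and let $(\varphi_n)$ be $j$-precompact and bounded in $L^4(\Omega;E)$. Let $w_n$ be $\F^i_T$-measurable $E$-valued random variables with $|w_n(t)|\le M$. Suppose that $w_n\to0$ weakly in $L^2(\Omega;E)$ and $\|w_n\|\to r>0$. Then there is $r'\in[0,r)$ such that
\begin{equation}\label{corr}
\limsup_n|\langle\varphi_n,w_n\rangle|\le\rho\,r'\limsup_n\|\varphi_n\|.
\end{equation}
\end{lem}

\begin{proof}
(i) \emph{Reduction to a grid.} Let $\QQ$ be the law of $(W_1,W_2)$, with marginals $\QQ_1,\QQ_2$. By Lemma \ref{ac}, the law of $Y$ is $Z\cdot\QQ$ for some density $Z$. Represent $w_n$ as a Borel function of $Y_i$, bounded by $M$ and equal to zero wherever the density of $Y_i$ with respect to $\QQ_i$ vanishes. Boundedness and weak convergence imply
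\begin{equation}\label{weakstar}
\int(\phi,w_n)_E\,d\QQ_i\longrightarrow0\qquad\text{for every }\phi\in L^1(\QQ_i;E).
\end{equation}

Fix $\eta>0$. Let $\xi=(\xi_1,\xi_2)$ list the values of $(Y_1,Y_2)$ on a dyadic grid. By Lemma \ref{rules}(iii) and martingale convergence, for a fine enough grid there are bounded functions $\zeta_a$ and Borel partitions $(A_{a,n})_{a\le N}$ such that
\[
\varphi_n'=\sum_{a=1}^N\zeta_a(\xi)1_{A_{a,n}}(Y_j)\qquad\text{satisfies}\qquad\big\|\E[\varphi_n\mid Y]-\varphi_n'\big\|\le\eta\quad\text{for all }n.
\]
Conditioning $\varphi_n$ on $Y$ preserves its pairing with $w_n$ and does not increase its norm.

The functions $\varphi_n'$ and $w_n$ are uniformly bounded. Keeping them fixed, refine the grid so that $Z'=\E_\QQ[Z\mid\xi]$ is close to $Z$ in $L^1(\QQ)$. We can arrange that replacing $Z\cdot\QQ$ by $\PP'=Z'\cdot\QQ$ changes each of $\|\varphi_n'\|^2$, $\|w_n\|^2$ and $\langle\varphi_n',w_n\rangle$ by at most $\eta$, for all $n$.

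Let $V_i$ be $Y_i$ minus its linear interpolation on the grid. Under $\PP'$, the pair $V=(V_1,V_2)$ is independent of $\xi$ and has the same Gaussian law as under $\QQ$. Now $w_n$ is a function of $(\xi_i,V_i)$, and $\varphi_n'$ is a function of $(\xi,V_j)$. Let a bar denote integration over $V$. Then
\begin{equation}\label{split}
\langle\varphi_n',w_n\rangle_{\PP'}=\langle\bar\varphi_n',\bar w_n\rangle_{\PP'}+\langle\varphi_n',w_n-\bar w_n\rangle_{\PP'}.
\end{equation}

(ii) \emph{The first term tends to zero.} Under $\PP'$, the vector $\xi$ has a density $\pi$ with respect to the product of its two $\QQ$-marginals. Also $\bar\varphi_n'=\sum_a\zeta_a(\xi)c_{a,n}(\xi_j)$ with $0\le c_{a,n}\le1$. The first term in \eqref{split} is therefore bounded in absolute value by
\[
\sum_a\int\Big|\int\big(\pi(\xi)\zeta_a(\xi),\bar w_n(\xi_i)\big)_E\,\QQ_i(d\xi_i)\Big|\,\QQ_j(d\xi_j).
\]
This tends to zero by \eqref{weakstar} and dominated convergence.

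(iii) \emph{The second term.} Fix $\xi$, $t$ and one of the $m$ coordinates, and let $w$ be the resulting scalar function of $V_i$. Let $s$ be its $L^2$ norm and $s_1$ the norm of its first chaos component. The Gaussian fact above gives
\begin{equation}\label{chaos}
\big\|\E[w-\bar w\mid V_j]\big\|^2\le\rho^2s_1^2+\rho^4(s^2-s_1^2)=\rho^2\big[s^2-(1-\rho^2)(s^2-s_1^2)\big].
\end{equation}
The first chaos component is $s_1\mathsf g$ with $\mathsf g$ standard normal. Since $|w|\le M$,
\[
s^2-s_1^2=\E(w-s_1\mathsf g)^2\ge\E(s_1|\mathsf g|-M)_+^2.
\]
Considering separately $s_1\le s/2$ and $s_1>s/2$, we obtain
\[
s^2-s_1^2\ge\psi(s):=\min\big\{\tfrac34s^2,\ \E(\tfrac s2|\mathsf g|-M)_+^2\big\}.
\]
The function $\psi$ is nondecreasing and positive on $(0,\infty)$.

Now integrate over $\xi$ and $t$ and sum over the coordinates. This measure has total mass $mT$. For small $\eta$ and large $n$, the integral of $s^2$ is at least $r^2/2$. Since $s\le M$, the set where $s^2\ge r^2/(4mT)$ has measure at least $r^2/(4M^2)$. Hence the integral of $s^2-s_1^2$ is at least
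\[
\kappa=\frac{r^2}{4M^2}\,\psi\Big(\frac r{2\sqrt{mT}}\Big)>0,
\]
a number independent of $\eta$ and of the grid. By \eqref{chaos} and the Cauchy--Schwarz inequality, the second term in \eqref{split} is at most
\[
\rho\,\|\varphi_n'\|_{\PP'}\big(\|w_n\|_{\PP'}^2-(1-\rho^2)\kappa\big)^{1/2}
\]
in absolute value. Let $n\to\infty$ and then $\eta\to0$. This proves \eqref{corr} with $r'=(r^2-(1-\rho^2)\kappa)^{1/2}$.
\end{proof}

\subsection{A sufficient condition (existence theorem)}

\begin{theorem}\label{exist}
Assume (H1)--(H3) and $\rho\ell\le1$. Then Problem (NEP) has a solution, and the set of solutions is compact in the $L^2$ norm.

Moreover, let $\U_i^n\subset\U_i$ be convex sets with $\operatorname{dist}(v,\U_i^n)\to0$ for every $v\in\U_i$. Let $v^n$ be an $\eps_n$-equilibrium of the game restricted to $\U_1^n\times\U_2^n$, where $\eps_n\to0$. Then a subsequence of $(v^n)$ converges in norm to a solution of Problem (NEP).
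\end{theorem}

\begin{proof}
We start with the last assertion. The sets $\U_i$ are bounded, closed and convex. Along a subsequence, $v_i^n\to u_i\in\U_i$ weakly and $\|v_i^n-u_i\|\to r_i$ for $i=1,2$.

Fix $\tau\in(0,1)$. The distance from $(1-\tau)v_i^n+\tau u_i$ to $\U_i^n$ tends to zero. Approximate optimality and strong convexity give
\begin{align*}
J_i(v_i^n,v_j^n)&\le J_i\big((1-\tau)v_i^n+\tau u_i,v_j^n\big)+o(1)\\
&\le(1-\tau)J_i(v_i^n,v_j^n)+\tau J_i(u_i,v_j^n)-\tfrac{\nu_i}2\tau(1-\tau)r_i^2+o(1).
\end{align*}
Thus $J_i(v_i^n,v_j^n)-J_i(u_i,v_j^n)\le-\frac{\nu_i}2(1-\tau)r_i^2+o(1)$. Strong convexity also gives
\[
J_i(v_i^n,v_j^n)-J_i(u_i,v_j^n)\ge\langle G_i(u_i,v_j^n),v_i^n-u_i\rangle+\tfrac{\nu_i}2r_i^2+o(1).
\]
Combine the two inequalities, let $n\to\infty$, and then let $\tau\to0$. Since $\langle G_i(u_i,u_j),u_i-v_i^n\rangle\to0$, we get
\[
\nu_ir_i^2\le\liminf_n\big\langle G_i(u_i,v_j^n)-G_i(u_i,u_j),\,u_i-v_i^n\big\rangle.
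\]

Suppose $r_i>0$. Lemmas \ref{gradcompact} and \ref{correlation}, together with \eqref{cross}, yield $\nu_ir_i^2\le\rho L_ir_jr_i'$ for some $r_i'<r_i$. Consequently
\begin{equation}\label{strict}
r_i>0\quad\Longrightarrow\quad\nu_ir_i<\rho L_ir_j.
\end{equation}
If one of $r_1,r_2$ is positive, then both are. Multiplying the two inequalities gives $\nu_1\nu_2<\rho^2L_1L_2$, contrary to $\rho\ell\le1$. Hence $v^n\to u$ in norm. Every deviation in $\U_i$ is a norm limit of deviations in $\U_i^n$, so $u$ is an equilibrium by continuity.

To obtain existence, let $\U_i^n$ be the convex hull of the first $n$ terms of a dense sequence in $\U_i$. The restricted game has finite-dimensional compact convex strategy sets, and its costs are continuous and convex in the player's own control. It has an equilibrium by Kakutani's theorem, and the preceding argument applies. To obtain compactness, take $\U_i^n=\U_i$ and $\eps_n=0$.
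\end{proof}

\begin{remark}
The proof extends to any finite number of players whose noises have a nonsingular joint covariance. Let $\rho_i$ be the largest canonical correlation between $W_i$ and the other noises taken together. Let $L_{ij}$ be the Lipschitz constant of $G_i$ in $v_j$, with $L_{ii}=0$. Apply the lemmas with the other players regarded as one opponent. Then \eqref{strict} becomes $\nu_ir_i<\rho_i\sum_jL_{ij}r_j$ whenever $r_i>0$. If some $r_i$ is positive, the nonnegative matrix $(\rho_iL_{ij}/\nu_i)$ must have spectral radius greater than one. So an equilibrium exists when this spectral radius is at most one.
\end{remark}

\begin{remark}
Let $h_i=0$, $\rho=0$ and $x_i(T)=\int_0^Tv_i\,dt$. If $U_i=\R$ and $J_i=\frac12\|v_i\|^2-\E[x_i(T)(1+x_j(T)/T)]$, an equilibrium would satisfy $\E x_i(T)=T+\E x_j(T)$ for both $i$. Thus boundedness of the action sets cannot simply be dropped. If $U_i=[-1,1]$ and $J_i=\frac12\|v_i\|^2-K\E[x_1(T)x_2(T)]$ with $KT\ge1$, then $(0,0)$, $(1,1)$ and $(-1,-1)$ are all equilibria. Thus uniqueness can fail in Theorem \ref{exist}.
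\end{remark}

\subsection{Optimality of the condition (non-existence theorem)}

Let $\rho\in(0,1)$ and $h_1=h_2=0$. We first take $W_1,W_2$ scalar with correlation $\rho$; vector observations are treated at the end of the proof. Fix $K,\delta>0$ and $\lambda\in C^1[0,T]$ such that
\begin{equation}\label{param}
\delta T<1<\beta T,\quad\text{where }\beta:=\rho K-\delta,\qquad\lambda(0)=0,\qquad\lambda>0\text{ on }(0,T].
\end{equation}
For example, $\lambda(t)=t$ is allowed. For $\eps>0$, consider the game with $U_i=[-1,1]$,
\begin{equation}\label{exstate}
dx_i=v_i\,dt+\eps\lambda(t)\,dW_i,\quad x_i(0)=0,\qquad dy_i=z_i\,dB,\quad y_i(T)=x_i(T),
\end{equation}
and
\begin{equation}\label{excost}
J_i=\frac12\E\int_0^Tv_i^2\,dt+\frac1{2\delta}\E\big(\delta x_i(T)-Kx_j(T)\big)^2+\frac1{2\delta}\big(\delta y_i(0)+Ky_j(0)\big)^2.
\end{equation}
Every term is a nonnegative convex quadratic. Writing $X_i=x_i(T)$, we have
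\[
G_i(t)=v_i(t)+\delta\big(\E[X_i\mid\F_t]+\E X_i\big)-K\big(\E[X_j\mid\F_t]-\E X_j\big).
\]
Hence $\nu_i=1$, with equality in \eqref{convex} for deterministic variations of integral zero. The Cauchy--Schwarz inequality gives $L_i\le KT$. The variations $\operatorname{sgn}(W_j(\tau))1_{\{t>\tau\}}$, with $\tau\downarrow0$, show that $L_i=KT$. Thus
\begin{equation}
\ell=KT.
\end{equation}

We shall exclude randomized equilibria too. Let $\theta_1,\theta_2$ be random elements of Polish spaces, with any joint law, independent of $B$. Player $i$ learns $\theta_i$ and measurably selects $u_i^{\theta_i}\in\U_i$. This is a \emph{randomized equilibrium} if neither player can lower the mean of $J_i(u_i^{\theta_i},u_j^{\theta_j})$ by changing his selection. Constant $\theta_i$ give pure equilibria, independent $\theta_i$ give mixed equilibria, and general $\theta_i$ give correlated equilibria in strategic form.

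Suppose that a randomized equilibrium $(u_1,u_2)$ exists. Constants $C$ below depend only on $\rho,K,\delta,T$ and $\lambda$. Let $\E^i_t$ denote conditional expectation given $\sigma(\theta_i)\vee\F^i_t$. Set $\mathcal H_i=L^2(\sigma(\theta_i)\vee\F^i_T)$, and let $R_i:\mathcal H_j\to\mathcal H_i$ be the restriction of $\E^i_T$. Then $R_1^*=R_2$.

Let $\chi$ be the projection of $\R$ onto $[-1,1]$. Since $y_i(0)=\E[X_i\mid\theta_1,\theta_2]=\E^i_0X_i$, the first order condition reads
\begin{equation}\label{foc}
u_i(t)=\chi(M_i(t)),\qquad M_i(t)=\E^i_tP_i,\qquad P_i=K(R_iX_j-\E^i_0X_j)-\delta(X_i+\E^i_0X_i).
\end{equation}
We use this formula to define $u_i(t)$ for every $t$.

Let $D$ be the Malliavin derivative on $\mathcal H_i$ with respect to $W_i$, with $\theta_i$ as a parameter, and let $\mathbb D^{1,2}$ be its domain \cite{Nua}. On multiple Wiener integrals,
\[
R_iI_n^{W_j}(e(\theta_j))=\rho^nI_n^{W_i}\big(\E[e(\theta_j)\mid\theta_i]\big).
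\]
Because $\sup_nn\rho^{2n}<\infty$, the operator $R_i$ maps all of $\mathcal H_j$ into $\mathbb D^{1,2}$. Furthermore,
\begin{equation}\label{smooth}
\|DR_iF\|\le C\|F-\E^j_0F\|\quad(F\in\mathcal H_j),\qquad D_sR_iF=\rho R_iD_sF\quad(F\in\mathbb D^{1,2}).
\end{equation}

On $\mathcal H=\mathcal H_1\oplus\mathcal H_2$, put $\one=(1,1)$ and $a_i(t)=1_{\{|M_i(t)|<1\}}$, and define
\[
(\Pi(t)F)_i=a_i(t)\E^i_tF_i,\qquad A(s)F=\int_s^T\Pi(t)F\,dt,\qquad(SF)_i=\rho KR_iF_j-\delta F_i.
\]
Each $\Pi(t)$ is an orthogonal projection. The operators $A(s)$ and $S$ are self-adjoint, $\|A(s)\|_{\rm op}\le T-s$, and $S\one=\beta\one$.

\begin{lem}\label{linearized}
We have $P_i\in\mathbb D^{1,2}$ and
\begin{equation}\label{DP}
\|DP_i\|\le C\big(\|X_j-\E^j_0X_j\|+\eps\big).
\end{equation}
The function $Q(s)=(D_sP_1,D_sP_2)$ belongs to $L^2(0,T;\mathcal H)$ and satisfies
\begin{equation}\label{Q}
Q(s)=\eps\beta\lambda(s)\one+SA(s)Q(s)\qquad\text{for a.e. }s.
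\end{equation}
\end{lem}

\begin{proof}
By \eqref{foc}, $P_i$ is a fixed point in $\mathcal H_i$ of
\[
P\longmapsto F_i-\delta\int_0^T\chi(\E^i_tP)\,dt,\qquad F_i=K(R_iX_j-\E^i_0X_j)-\delta\E^i_0X_i-\delta\eps\int_0^T\lambda\,dW_i,
\]
where $F_i$ is held fixed. This map is a contraction with constant $\delta T$. By \eqref{smooth}, $F_i\in\mathbb D^{1,2}$. The map therefore preserves $\mathbb D^{1,2}$, and the derivative of the image of $P$ has norm at most $\|DF_i\|+\delta T\|DP\|$. The iterates starting from zero are bounded in $\mathbb D^{1,2}$. Hence $P_i\in\mathbb D^{1,2}$ and $\|DP_i\|\le\|DF_i\|/(1-\delta T)$. This proves \eqref{DP}.

Choose $C^1$ functions $\chi_n$ with $\chi_n(0)=0$ and $0\le\chi_n'\uparrow1_{(-1,1)}$. The chain rule for $\chi_n$ and the closedness of $D$ give $D_su_i(t)=1_{\{s\le t\}}a_i(t)\E^i_tD_sP_i$. Thus
\[
(D_sX_1,D_sX_2)=\eps\lambda(s)\one+A(s)Q(s).
\]
Differentiating \eqref{foc} with the help of \eqref{smooth} gives $Q(s)=S(D_sX_1,D_sX_2)$, which is \eqref{Q}.
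\end{proof}

The next identity is where $\lambda(0)=0$ is used.

\begin{lem}\label{identity}
Put $n(s)=\langle\one,A(s)Q(s)\rangle$. Then
\begin{equation}\label{poho}
\mathcal E:=\int_0^T\|\Pi(s)Q(s)\|^2ds=2\eps\beta\int_0^T\lambda'(s)n(s)\,ds.
\end{equation}
\end{lem}

\begin{proof}
Pair \eqref{Q} at $s$ with $A(s')Q(s')$, and pair \eqref{Q} at $s'$ with $A(s)Q(s)$. The terms containing $S$ agree. Subtraction gives
\[
\big\langle Q(s),(A(s)-A(s'))Q(s')\big\rangle=\eps\beta\big(\lambda(s')n(s)-\lambda(s)n(s')\big).
\]
Set $s'=s+\eta$, divide by $\eta$, and integrate over $s\in[0,T-\eta]$.

The operators $\eta^{-1}(A(s)-A(s+\eta))$ have norm at most one. For a.e.\ $s$ they converge strongly to $\Pi(s)$, by Lebesgue differentiation on a countable dense subset of $\mathcal H$. Translations are continuous in $L^2(0,T;\mathcal H)$. The left side therefore tends to $\mathcal E$.

Extend $\lambda$ by zero to negative times. The extension is Lipschitz because $\lambda(0)=0$. The right side, divided by $\eps\beta$, equals
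\[
\int_0^{T-\eta}\frac{\lambda(s+\eta)-\lambda(s-\eta)}\eta\,n(s)\,ds-\frac1\eta\int_{T-\eta}^T\lambda(s-\eta)n(s)\,ds.
\]
We have $|n(s)|\le\sqrt2\,(T-s)\|Q(s)\|$. Hence the last term tends to zero, and the first tends to $2\int_0^T\lambda'n\,ds$ by dominated convergence.
\end{proof}

\begin{lem}\label{small}
Let $\mathcal N^2=\int_0^T\|Q(s)\|^2ds$. Then $\mathcal N\le C\eps$ and $\sup_t\|1-a_i(t)\|\le C\eps$.
\end{lem}

\begin{proof}
The Clark--Ocone formula gives $dM_i(s)=\E^i_s[Q_i(s)]\,dW_i(s)$. Let $\Lambda(r)=\int_0^r\chi$. Apply It\^o's formula to the primitives of $\chi_n$ and pass to the limit. We obtain
\[
\sum_i\E\big[\Lambda(M_i(t))-\Lambda(M_i(0))\big]=\frac12\int_0^t\|\Pi(s)Q(s)\|^2ds\le\frac{\mathcal E}2.
\]
Since $0\le\chi'\le1$, for all real $r,r_0$ we have
\[
\Lambda(r)-\Lambda(r_0)-\chi(r_0)(r-r_0)\ge\tfrac12\big(\chi(r)-\chi(r_0)\big)^2.
\]
Take $r=M_i(t)$ and $r_0=M_i(0)$. The linear term has mean zero, so $\|u_i(t)-u_i(0)\|^2\le\mathcal E$. It follows that
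\begin{equation}\label{Xsmall}
\|X_i-\E^i_0X_i\|\le\|X_i-Tu_i(0)\|\le C(\sqrt{\mathcal E}+\eps).
\end{equation}
By \eqref{DP}, $\mathcal N^2\le C(\mathcal E+\eps^2)$. By \eqref{poho}, $\mathcal E\le C\eps\mathcal N$. Since $\mathcal N$ is finite, we conclude that $\mathcal N\le C\eps$ and $\mathcal E\le C\eps^2$.

Next, \eqref{foc} gives $M_i(0)=-2\delta\E^i_0X_i$, and so
\[
M_i(0)+2\delta T\chi(M_i(0))=-2\delta\,\E^i_0[X_i-Tu_i(0)].
\]
The two terms on the left have the same sign. Thus \eqref{Xsmall} implies $\|M_i(0)\|\le C\eps$. Also $\|M_i(t)-M_i(0)\|\le\mathcal N$. The inequality $1-a_i(t)\le|M_i(t)|$ finishes the proof.
\end{proof}

\begin{theorem}\label{nonexist}
Let $0<\rho<1$ and assume \eqref{param}. There is $\eps_0>0$, depending only on $\rho,K,\delta,T,\lambda$, such that the game \eqref{exstate}--\eqref{excost} has no randomized equilibrium for $0<\eps<\eps_0$. In particular, it has no pure or mixed Nash equilibrium. The same holds for vector observations when the noises in \eqref{exstate} are a pair of unit linear combinations of $W_1$ and $W_2$ with correlation $\rho$.
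\end{theorem}

\begin{proof}
Suppose an equilibrium exists. Pair \eqref{Q} with $\one$ and use $S\one=\beta\one$:
\[
\big\langle\one-\beta A(s)\one,\,Q(s)\big\rangle=2\eps\beta\lambda(s).
\]
Let $s_*=T-1/\beta$, which lies in $(0,T)$ by \eqref{param}. With $a=(a_1,a_2)$,
\[
\one-\beta A(s)\one=\beta(s-s_*)\one+\beta\int_s^T(\one-a(t))\,dt.
\]
Lemma \ref{small} now gives
\[
2\eps\lambda(s)\le\big(\sqrt2\,|s-s_*|+C\eps\big)\|Q(s)\|\qquad\text{for a.e. }s.
\]
Since $\lambda(s_*)>0$, there is $c>0$ such that, for all small $\eps$, $\|Q(s)\|\ge c$ for a.e.\ $s\in[s_*-\eps,s_*+\eps]$. Therefore
\[
2c^2\eps\le\mathcal N^2\le C\eps^2,
\]
which is impossible for small $\eps$.

For vector observations, apply orthogonal transformations to $W_1$ and $W_2$ so that $\Sigma_1\Sigma_2^\top$ is rectangular diagonal, with entries $\rho=\rho^{(1)}\ge\rho^{(2)}\ge\dots\ge0$. We can arrange that \eqref{exstate} is driven by the first coordinates. Let $Q^k$ be the derivative in the $k$-th coordinates. If a player has no $k$-th coordinate, set his component of $Q^k$ and the number $\rho^{(k)}$ equal to zero.

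Then $Q^k$ satisfies \eqref{Q} with $\rho^{(k)}$ in place of $\rho$ in $S$, and with no forcing term for $k\ge2$. Lemma \ref{identity} gives \eqref{poho} for $k=1$ and gives $\int\|\Pi Q^k\|^2ds=0$ for $k\ge2$. Lemma \ref{small} holds with $\mathcal E$ and $\mathcal N^2$ summed over $k$. The contradiction then follows from the equation for $Q^1$.
\end{proof}

\begin{cor}\label{threshold}
Fix $T>0$, $\ell_0>0$, and noises with $\rho<1$. Every game of Section 1.3 satisfying (H1)--(H3) and $\ell\le\ell_0$ has a Nash equilibrium if and only if $\rho\ell_0\le1$.
\end{cor}

\begin{proof}
Sufficiency is Theorem \ref{exist}. If $\rho\ell_0>1$, take $K=\ell_0/T$ and choose $\delta$ small enough for \eqref{param}. Theorem \ref{nonexist} supplies a game of index $\ell_0$ without an equilibrium.
\end{proof}

\begin{remark}
The corollary concerns the whole class of games. An individual game with $\rho\ell>1$ may well have an equilibrium. We make no assertion about observations affected by the controls, or about $\rho=1$.
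\end{remark}

\section{An example in finance}

We first add interaction to the capital injection problem of \cite{XZZ}. The market has a bond with bounded rate $r$, and $d$ stocks with bounded progressive appreciation rate $\mu$ and constant invertible volatility matrix $\Upsilon$. Initial prices equal one. Two managers watch disjoint groups of stocks, with price vectors $S^1$ and $S^2$.

Let $\Upsilon_i$ consist of the rows of $\Upsilon$ belonging to group $i$. Then $Y_i=(\Upsilon_i\Upsilon_i^\top)^{-1/2}\log S^i$ has the form \eqref{obs}. The number $\rho<1$ is the largest canonical correlation between the instantaneous returns of the two groups.

Manager $i$ injects capital at an $\mathbb F^i$-progressive rate $I_i\in[0,\bar I]$. The company's wealth solves
\[
dy=\big[ry+z\,\Upsilon^{-1}(\mu-r\one)+I_1+I_2\big]dt+z\,dB,\qquad y(T)=\xi\in L^2(\F_T),
\]
where $\one$ now denotes the vector of ones in $\R^d$. As in \cite{XZZ}, the portfolio process $z$ is adapted to the full filtration. The costs are
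\[
J_i=\E\int_0^T\big[c_i(t)I_i(t)^2+\phi_i(y(t))\big]dt+\gamma_i(y(0)).
\]
Here $c_i$ is positive and continuous, and $\phi_i,\gamma_i$ are convex with Lipschitz derivatives. The costs of \cite{XZZ} have $\phi_i=0$ and linear $\gamma_i$, so that $\ell=0$.

\begin{cor}
This game has a Nash equilibrium if $\rho\ell\le1$. In particular, when the return noises of the two groups are independent, it has one for every horizon and all such $c_i,\phi_i,\gamma_i$. Every equilibrium satisfies
\[
I_i(t)=\operatorname{Proj}_{[0,\bar I]}\Big(-\frac{\E[p_i(t)\mid\F^i_t]}{2c_i(t)}\Big).
\]
\end{cor}

\begin{proof}
Hypotheses (H1)--(H3) hold, and $G_i=p_i+2c_iI_i$. Apply Theorem \ref{exist} and \eqref{VI}.
\end{proof}

Our second model attains the threshold with constant coefficients. In it, the condition $\lambda(0)=0$ is produced by the filter. Manager $i$ watches one stock, with
\[
\frac{dS_i}{S_i}=\mu_i\,dt+\varsigma\,dW_i,\qquad d\mu_i=\alpha(\bar\mu-\mu_i)\,dt+\zeta\,d\bar W_i,\qquad S_i(0)=1,\quad\mu_i(0)=\bar\mu,
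\]
where $\alpha,\zeta,\varsigma>0$. The pair $(W_1,W_2)$ has correlation $\rho\in(0,1)$. The pair $(\bar W_1,\bar W_2)$ is independent of it and has correlation $\bar\rho\in[-1,1]$.

Each manager injects capital into his own division at a rate $I_i\in[0,2]$, against a planned rate of one. The division also carries goodwill $\eps\mu_i$. Its surplus over the plan satisfies
\[
dx_i=(I_i-1)\,dt+\eps\,d\mu_i,\qquad x_i(0)=0,
\]
and its forecast is $y_i(t)=\E[x_i(T)\mid\F_t]$. The costs are \eqref{excost} with $v_i=I_i-1$. Thus each manager pays for departures from the plan, benchmarks his surplus against a multiple of his rival's, and bears a charge on a weighted sum of the two forecasts.

\begin{theorem}
\begin{enumerate}
\item[(i)] If $\rho KT\le1$, this game has a Nash equilibrium for all $\delta,\eps>0$ and all $\bar\rho$.
\item[(ii)] Let $\rho KT>1$, $\bar\rho=\rho$ and $0<\delta T<\min\{1,\rho KT-1\}$. Then the game has no pure or randomized equilibrium for all sufficiently small $\eps>0$.
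\end{enumerate}
\end{theorem}

\begin{proof}
Put $Y_i(t)=\varsigma^{-1}[\log S_i(t)-(\bar\mu-\varsigma^2/2)t]$. This is \eqref{obs} with $h_i=(\mu_i-\bar\mu)/\varsigma$. The computation following \eqref{excost} gives $\ell=KT$, so (i) follows from Theorem \ref{exist}.

For (ii), the two noise pairs have the same correlation matrix. The error covariance of the Kalman--Bucy filter \cite{LS} based on both stocks is then $\pi(t)$ times that matrix, where
\[
\pi'=\zeta^2-2\alpha\pi-\pi^2/\varsigma^2,\qquad\pi(0)=0.
\]
The filter gain is $\pi/\varsigma$ times the identity. Therefore $\hat m_i(t)=\E[\mu_i(t)-\bar\mu\mid\F^1_t\vee\F^2_t]$ satisfies
\[
d\hat m_i=-\alpha\hat m_i\,dt+\frac\pi\varsigma\,d\widehat W_i,\qquad d\widehat W_i=dY_i-\frac{\hat m_i}\varsigma\,dt,\qquad\hat m_i(0)=0.
\]
The innovations $(\widehat W_1,\widehat W_2)$ form a Brownian motion with correlation $\rho$. These linear equations show that $\widehat W_i$ generates $\mathbb F^i$, and that
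\[
\hat m_i(T)=\int_0^T\lambda(s)\,d\widehat W_i(s),\qquad\lambda(s)=\varsigma^{-1}e^{-\alpha(T-s)}\pi(s).
\]
The function $\lambda$ is smooth, vanishes at zero, and is positive afterwards.

The terminal filtering errors are centered and independent of both observation paths. They add to each quadratic cost a constant that does not depend on the controls. Up to these constants, the game is \eqref{exstate}--\eqref{excost} driven by the innovations. Condition \eqref{param} holds, and Theorem \ref{nonexist} proves (ii).
\end{proof}

\end{document}
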